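# The Price of Changing the Budget in Real Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted Markov Decision Processes are meant to let an operator change a cost budget while the agent is running. We determine how much reward such changes must cost, compared with an agent that knows them in advance. The state space is arbitrary, rewards and costs are nonnegative, and every state has a cost-free action. The constraint is in expectation, a change rescales the unspent budget, and the operator does not react to the trajectory.

We first show that an exactly optimal budgeted policy can lose almost all its reward under arbitrarily small repeated changes. We then prove a square-root law. If the budget setting never rises by more than a factor $U$, nor falls by more than a factor $D$, between any two times, the best competitive ratio lies between $(1+\sqrt{UD})/2$ and $\sqrt{UD}$. When the operator's schedules are i.i.d. across episodes, planning for the previous schedule attains the upper bound on average. We also characterise the ratio of every bounded family of schedules, up to a polynomial and a logarithmic factor, and find its asymptotics for a single change and for short episodes.

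## 1 Introduction

Consider a self-driving car whose tolerance for risk is set by a dial. A fleet operator may turn the dial during the trip. By then the car has chosen a route, and that choice cannot be undone. How should it drive, knowing that the dial may move?

If the dial is fixed, this is a *Constrained Markov Decision Process* (CMDP; Altman, 1999). Given a model $(\mathcal S,\mathcal A,P,R_r,R_c,\gamma)$ with rewards $R_r$ and costs $R_c$, and a budget $b$, one solves

$$\max_\pi\ \mathbb E\sum_{t\ge0}\gamma^tR_r(s_t,a_t)\quad\text{s.t.}\quad \mathbb E\sum_{t\ge0}\gamma^tR_c(s_t,a_t)\le b. \tag{1}$$

A *Budgeted Markov Decision Process* (BMDP; Boutilier and Lu, 2016) asks for one policy that takes $b$ as an input and solves (1) for every value. Carrara et al. (2019) brought this framework to continuous states and unknown dynamics, with the stated aim of changing the budget in real time. Their notion of optimality, however, concerns a budget that the operator sets once. It says nothing about an episode during which the dial moves.

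We measure such episodes by competitive analysis. The *price* of a family of budget schedules is the factor of reward that must be given up, in the worst BMDP, for not knowing the schedule in advance.

Our first result is that optimal budgeted policies have no finite competitive ratio, even when the dial stays within one percent of its initial position (Theorem 1). Second, we give a simple alternative: plan for a random forecast of the schedule, and give up at a random tolerance. It is optimal within a factor two when the rises and falls of the dial are bounded (Theorems 2 and 3). Finally, we determine which restrictions on the operator lower the price (Theorems 4 to 6). In the model of Section 2, the prices are as follows.

| Schedules | Price |
|---|---|
| Overall rise at most $U$, overall fall at most $D$ | between $\frac12(1+\sqrt{UD})$ and $\sqrt{UD}$ |
| Any family with values in $[1/W,W]$ and crossing number $\chi$ | between $\frac13\sqrt\chi$ and $8\chi^2(1+2\log_2W)$ |
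| One change, by a factor at most $W$ | $\Theta(\ln^2W/\ln\ln W)$ |
| Log-variation at most $\ln W$, episodes of $H$ steps, $\ln H\ll\ln W\le H^{o(1)}$ | $\exp\big((1+o(1))\sqrt{2\ln W\ln H}\big)$ |

None of these bounds depends on the number of states, the number of actions or the discount factor. All proofs are in Appendix A.

## 2 Real-Time Budgets

The state space is standard Borel, $\mathcal A$ is finite, $\gamma\in(0,1)$, and the initial state is fixed. Policies may be randomised and history-dependent. We make the following assumption throughout.

**Assumption 1 (Cost-free fallback).** Rewards and costs are measurable, bounded and nonnegative. Every state has an action of cost zero.

To *stop* means to play such actions from now on. Without some fallback, a cut in the budget could be impossible to honour.

A *schedule* is a positive sequence $\beta=(\beta_t)_{t\ge0}$ of dial positions. We choose the unit of cost so that $\beta_0=1$. The schedule is fixed before the episode, and $\beta_t$ is revealed just before the action $a_t$.

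Write $x_t=\gamma^t\,\mathbb E R_c(s_t,a_t)$ for the spending at step $t$. Turning the dial rescales whatever budget remains:

$$b_0=1,\qquad b_{t+1}=\frac{\beta_{t+1}}{\beta_t}\,(b_t-x_t).$$

The remaining budget stays nonnegative exactly when

$$\sum_{t\ge0}\frac{x_t}{\beta_t}\le1. \tag{2}$$

For a constant dial, this is the constraint of (1). It also implies that the total spending over the steps where the dial is at most $b$ is at most $b$.

**Definition 1 (Price).**

1. A *real-time policy* $\pi$ chooses $a_t$ from the history and from $\beta_0,\dots,\beta_t$. Its expected discounted reward under $\beta$ is $V^\pi(\beta)$. It is *admissible* if it satisfies (2) under every schedule.
2. The *clairvoyant value* $V^*(\beta)$ is the supremum of the reward over policies that know $\beta$ and satisfy (2). This is defined for any positive sequence.
3. The *price* $\rho(\mathcal C)$ of a family $\mathcal C$ of schedules is the infimum of the numbers $\rho$ such that every BMDP has an admissible policy with $V^\pi(\beta)\ge V^*(\beta)/\rho$ for all $\beta\in\mathcal C$.

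Our lower bounds hold for every $\gamma$ and use finite deterministic BMDPs. They only require (2) under the schedules of $\mathcal C$.

**Proposition 1 (Clairvoyant value).** For positive sequences $\beta$ and $\sigma$:

1. if $\beta\le\sigma$ pointwise, then $V^*(\beta)\le V^*(\sigma)$;
2. if $a\ge1$, then $V^*(a\beta)\le aV^*(\beta)$;
3. if $\beta$ and $\sigma$ agree before time $T$, then $|V^*(\beta)-V^*(\sigma)|\le\gamma^T\|R_r\|_\infty/(1-\gamma)$.

If $V^*(\mathbf 1)=0$, every bounded schedule has value zero and there is nothing to achieve. We therefore assume $V^*(\mathbf 1)>0$.

**Budgeted policies.** A budgeted policy, in the sense of Carrara et al. (2019), maps a state and a budget $b\ge0$ to a random pair made of an action and a next budget. It is *optimal* if, left alone, it solves (1) from every pair $(s,b)$. To run it under a schedule, we multiply the budget it has passed to itself by $\beta_t/\beta_{t-1}$ before step $t$.

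**Theorem 1 (Non-competitiveness of optimal budgeted policies).** For every $r>1$ and $n\ge1$, there are a finite deterministic BMDP and a schedule $\beta$, with values in $\{1,r\}$ and $2n$ changes, on which every optimal budgeted policy earns at most $2r^{-n}V^*(\beta)$.

The policy treats each position of the dial as final. It spends every raise on a minor gain, and abandons part of its main task at every cut. These losses compound.

## 3 Planning for a Forecast

### 3.1 The square-root law

A *forecast* is a positive sequence $\sigma$. For each forecast, fix a policy $\pi_\sigma$ that satisfies (2) under $\sigma$ and earns at least $\eta V^*(\sigma)$. Such a policy exists for every $\eta\in(0,1)$. Finding it is an instance of (1), with time appended to the state, cost $R_c/\sigma_t$ and budget one. Any planner or learner with this guarantee may be used.

> **Algorithm 1: Forecast and tolerance**
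>
> **Data:** a forecast $\sigma$
>
> 1. Draw $\xi$ uniformly in $[0,1]$.
> 2. Follow $\pi_\sigma$ until the first step $t$ with $\beta_t<\xi\sigma_t$.
> 3. Stop from that step on.

Let $A(\sigma,\beta)$ be the reward of Algorithm 1 under $\beta$, and set

$$d(\sigma,\beta)=\max\Big\{1,\ \sup_t\frac{\sigma_t}{\beta_t}\Big\}.$$

For $U,D\ge1$, define

$$\mathcal C(U,D)=\{\beta:\ 1/D\le\beta_t/\beta_s\le U\ \text{ for all }s\le t\}.$$

The number and the timing of the changes are unrestricted. For example, $\mathcal C(U,1)$ consists of all nondecreasing schedules bounded by $U$.

**Proposition 2 (Exchange inequality).** Algorithm 1 is admissible, and $A(\sigma,\beta)\ge\eta V^*(\sigma)/d(\sigma,\beta)$. For $\sigma,\beta\in\mathcal C(U,D)$ we have $d(\sigma,\beta)\,d(\beta,\sigma)\le UD$, and hence

$$\frac{A(\sigma,\beta)}{V^*(\beta)}\cdot\frac{A(\beta,\sigma)}{V^*(\sigma)}\ \ge\ \frac{\eta^2}{UD}. \tag{3}$$

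The constant forecast has ratio at most $\max(U,D)/\eta$, by Propositions 1 and 2. Inequality (3) allows us to do better: of any two schedules, at least one is a good forecast for the other.

**Theorem 2 (One past schedule suffices).** Let $\mu$ be a countably supported distribution on $\mathcal C(U,D)$, and let $\sigma,\beta$ be independent draws from $\mu$. In every BMDP,

$$\mathbb E\left[\frac{A(\sigma,\beta)}{V^*(\beta)}\right]\ge\frac{\eta}{\sqrt{UD}}.$$

Conversely, for every $\varepsilon>0$ there are a BMDP and such a $\mu$ for which every admissible policy, even one that knows $\mu$, satisfies

$$\mathbb E\left[\frac{V^\pi(\beta)}{V^*(\beta)}\right]\le\frac{2}{1+\sqrt{UD}}+\varepsilon.$$

Thus one recorded schedule and one CMDP solution give the best possible guarantee, up to a factor $2/\eta$. The minimax theorem then removes the distributional assumption.

**Theorem 3 (Square-root law).** For all $U,D\ge1$,

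$$\frac{1+\sqrt{UD}}2\ \le\ \rho\big(\mathcal C(U,D)\big)\ \le\ \sqrt{UD}.$$

The upper bound is approached by Algorithm 1, with a forecast drawn from a finitely supported distribution that depends on the BMDP. The lower bound uses schedules with at most three changes, and at most two if $U=1$ or $D=1$.

**Remark 1 (Top-ups).** A nondecreasing schedule could instead be read as the total budget released so far, which gives the constraints $X_t:=\sum_{u\le t}x_u\le\beta_t$. These follow from (2). Conversely, on $\mathcal C(U,1)$ they imply

$$\sum_t\frac{x_t}{\beta_t}=\lim_t\frac{X_t}{\beta_t}+\sum_tX_t\Big(\frac1{\beta_t}-\frac1{\beta_{t+1}}\Big)\le1+\ln U.$$

A policy obeying them therefore obeys (2) when it is run with probability $1/(1+\ln U)$. So both bounds of Theorem 3 hold for top-ups, up to a factor $1+\ln U$.

### 3.2 Which operators are expensive?

Say that two schedules *cross by a factor $n$* if each is at least $n$ times the other at some time.

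**Definition 2 (Crossing number).** The crossing number $\chi(\mathcal C)$ is the largest integer $n$ such that $\mathcal C$ contains $n$ schedules that pairwise cross by a factor $n$.

**Theorem 4 (Characterisation).** Let $\mathcal C$ be any nonempty family of schedules with values in $[1/W,W]$, and let $\chi=\chi(\mathcal C)$. Then

$$\tfrac13\sqrt\chi\ \le\ \rho(\mathcal C)\ \le\ 8\chi^2(1+2\log_2W).$$

In particular, the price is polylogarithmic in $W$ if and only if the crossing number is. A totally ordered family has $\chi=1$, however many schedules it contains.

## 4 Explicit Sets of Forecasts

### 4.1 How to choose the forecasts?

The distribution in Theorem 3 solves a game that may be very large, and we do not claim that it can be computed efficiently. A small explicit set of forecasts loses only logarithmic factors. Call a forecast *two-level* if it changes value at most once.

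**Proposition 3 (Few forecasts).** For every BMDP and all $U,D\ge1$, there are $N\le(2+\log_2U)(2+\log_2D)$ two-level forecasts such that Algorithm 1, run with one of them chosen uniformly, has ratio at most $4N\sqrt{UD}/\eta$ on $\mathcal C(U,D)$.

The levels do not depend on the BMDP. The switching dates are those at which the optimal value of the corresponding CMDP doubles.

### 4.2 Sharing the budget between forecasts

Algorithm 1 respects the budget separately for each forecast. This is wasteful when most forecasts can be seen to be wrong, since their share can be given to the others.

Take forecasts $\sigma^1,\dots,\sigma^N$. Equip each with an *elimination rule*, which may discard it for good at time $t$ on the basis of $\beta_0,\dots,\beta_t$. The *leverage* $\lambda_i(\beta)$ is the supremum of $\sigma^i_t/\beta_t$ over the times before elimination, or zero if there are none.

> **Algorithm 2: Shared budget**
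>
> **Data:** forecasts, elimination rules, and $Z\ge\max\{N,\ \sup_\beta\sum_i\lambda_i(\beta)\}$
>
> 1. Select each index $i$ with probability $1/Z$. With the remaining probability, stop.
> 2. Follow $\pi_{\sigma^i}$ until $i$ is eliminated, then stop.

**Proposition 4 (Sharing).** Algorithm 2 is admissible. If $i$ is never eliminated under $\beta$, its reward is at least $\eta V^*(\sigma^i)/Z$.

Algorithm 2 gives the upper bounds of the next two theorems.

**Theorem 5 (One change).** The family of schedules with values in $[1/W,W]$ that change at most once has price $\Theta(\ln^2W/\ln\ln W)$ as $W\to\infty$.

Together, Theorems 3 and 5 describe an operator who only raises the budget, by a total factor of at most $W$. One raise has a polylogarithmic price. Two raises have a price of order $\sqrt W$. Any number of further raises can at most double it.

The hard instances of Theorem 3 have long episodes. Let $\rho(H,W)$ be the price when both of the following hold:

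- no reward or cost occurs from time $H$ on;
- schedules satisfy $\sum_t|\ln(\beta_{t+1}/\beta_t)|\le\ln W$.

**Theorem 6 (Short episodes).** If $H\to\infty$, $\ln W/\ln H\to\infty$ and $\ln\ln W/\ln H\to0$, then

$$\ln\rho(H,W)=(1+o(1))\sqrt{2\ln W\ln H}.$$

The same holds for nondecreasing schedules alone. It also holds if (2) is replaced, for both agents, by any rule that is implied by (2) and implies $x_t\le\beta_t$ for all $t$.

The last clause covers top-ups. It also covers *overwriting*, in which the spending during each stretch of constant dial is at most the value of the dial.

## 5 Discussion

The closest works are those of Boutilier and Lu (2016) and Carrara et al. (2019), which motivate our question and treat a budget that is set once. To our knowledge, no competitive analysis was known for a budget that changes within an episode of a general MDP.

Constrained MDPs are known to be time-inconsistent (Haviv, 1996; Chong et al., 2012). Theorem 1 is a different failure, since its policies carry their budget correctly and are optimal while the dial is still. Other works impose constraints at every time or after every history, with thresholds known in advance (Zhang et al., 2022; McMahan and Zhu, 2024; Gan and Mandal, 2026). Budgets shared between episodes or randomly replenished have been studied in terms of regret (Lee et al., 2023; Kumar and Kleinberg, 2022). Merlis et al. (2024) give competitive ratios for the value of seeing future rewards in unconstrained MDPs. Those ratios grow with the size of the model.

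Without a controlled state, (2) is a form of one-way trading (El-Yaniv et al., 2001) or online knapsack (Zhou et al., 2008), for which the optimal randomised ratio is logarithmic. A square root appears there for deterministic search. Ours holds for randomised policies and comes from irreversible decisions.

Several of our tools have precedents. Guessing a value on a geometric grid is standard in online algorithms. Acting on a sampled scenario goes back to Thompson (1933), and exchanging a sample with the true input underlies single-sample prophet inequalities (Azar et al., 2014; Rubinstein et al., 2020). Copying the opponent's mixed strategy is the classical argument for symmetric games, as in maximal lotteries (Fishburn, 1984). For two schedules, $\ln\big(d(\sigma,\beta)d(\beta,\sigma)\big)$ is Hilbert's projective distance.

The model has limitations. The budget holds in expectation, as in (1), so individual episodes may exceed it, especially under Algorithm 2. The operator must also not react to the trajectory. To see why, suppose that $n$ routes each cost $U$ and pay one, and that the dial is raised to $U$ only if the agent enters one unknown route. Then no policy guarantees more than $1/n+1/U$, and the square root is lost. Finally, the factor two in Theorem 3 and the polynomial gap in Theorem 4 remain open.

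## 6 Conclusion

Solving a CMDP for every budget does not prepare an agent for a budget that moves. With a cost-free fallback and an operator who does not react to the trajectory, the unavoidable loss is, within a factor two, the geometric mean of the largest rise and the largest fall allowed. This guarantee is achieved in any state space by randomising over ordinary CMDP solutions. For a system designer, the results also identify what to restrict: the operator's ability to produce many schedules that cross each other by large factors.

## A Proofs of Main Results

In our constructions, every non-terminal state determines the time. We give rewards, costs and budgets discounted to time zero. An amount $z$ at time $t$ thus stands for the raw amount $\gamma^{-t}z$.

### A.1 Proposition 1

For the first claim, a policy that satisfies (2) under $\beta$ satisfies it under $\sigma$. For the second, take a policy that is feasible under $a\beta$, run it with probability $1/a$, and stop otherwise. For the third, take a policy that is feasible under one sequence and stop it at time $T$. It is then feasible under the other, and has lost at most the stated amount. ∎

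### A.2 Theorem 1

Consider a chain with times $0,\dots,2n+2$. The agent can always advance, or end the episode, with no cost and no reward. It has three further options:

- at odd times, a *detour* costs $r-1$, pays $\varepsilon_t$, and advances;
- at times $2,4,\dots,2n$, an *exit* is free, pays $\varepsilon_t$, and ends the episode;
- at time $2n+2$, *finishing* costs 1 and pays 1.

Choose $\varepsilon_0>\varepsilon_1>\dots>0$ with $\varepsilon_0\,r/(r-1)<1$ and $\sum_t\varepsilon_t\le r^{-n}$. Optimal budgeted policies exist by backward induction: pass on the conditional expected cost of an optimal continuation. Let $\beta_t=r$ at odd times $t<2n$, and $\beta_t=1$ otherwise. Then $V^*(\beta)\ge1$.

Suppose that a policy starts at time $t$ with budget $b$, is left alone, and finishes with probability $q\le\min(1,b)$. It makes at most $(b-q)/(r-1)$ detours on average, and exits with probability at most $1-q$. Its reward is therefore at most

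$$q+\varepsilon_t\Big(\frac{b-q}{r-1}+1-q\Big). \tag{4}$$

This bound is strictly increasing in $q$. It cannot be attained if a detour or an exit occurs after time $t$ with positive probability.

We first identify the budget that is passed on. By (4), a policy of cost at most 1 earns at most 1. At any time up to $2n+1$, a budget above 1 allows a reward above 1, so an optimal policy then spends more than 1. A budget below 1 does not allow the agent to finish surely. Hence, if the continuation must finish surely at an expected cost of 1, the budget passed to it equals 1 almost surely.

Now follow an optimal budgeted policy under $\beta$. It sees only its state and budget, so each decision is the one it would take if left alone.

- At time 0 its budget is 1. By (4), it plans to finish surely, and passes on the budget 1.
- At an odd time $t<2n$ its budget is $r$. The maximum of (4) is attained only by taking the detour now and finishing surely. It passes on the budget 1.
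- At the next time its budget is $1/r$. The maximum of (4) is attained only by exiting now with probability $1-1/r$, and otherwise finishing surely. If it advances, it passes on the budget 1.

The policy reaches the end with probability at most $r^{-n}$. Its reward is at most $r^{-n}+\sum_t\varepsilon_t\le2r^{-n}$. ∎

### A.3 Proposition 2

Let $x_t^\sigma$ be the spending of $\pi_\sigma$. The time at which Algorithm 1 stops is independent of the trajectory of $\pi_\sigma$. The algorithm still follows $\pi_\sigma$ at step $t$ with probability

$$m_t=\min\Big\{1,\ \min_{u\le t}\beta_u/\sigma_u\Big\}.$$

Thus $\sum_tm_tx^\sigma_t/\beta_t\le\sum_tx^\sigma_t/\sigma_t\le1$. Since $m_t\ge1/d(\sigma,\beta)$ and rewards are nonnegative, the bound on $A(\sigma,\beta)$ follows.

For $\sigma,\beta\in\mathcal C(U,D)$ and any times $s,t$,

$$\frac{\sigma_s}{\beta_s}\cdot\frac{\beta_t}{\sigma_t}=\frac{\sigma_s}{\sigma_t}\cdot\frac{\beta_t}{\beta_s}.$$

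The two factors on the right are at most $D$ and $U$ if $s\le t$, and at most $U$ and $D$ otherwise. Take suprema over $s$ and $t$. Since $\sigma_0=\beta_0$, we obtain $d(\sigma,\beta)d(\beta,\sigma)\le UD$. In the product (3), the values $V^*$ cancel. ∎

### A.4 Two lemmas

Define

$$u(\sigma,\beta)=\frac{V^*(\sigma)}{V^*(\beta)\,d(\sigma,\beta)}.$$

**Lemma 1 (Copying).** Let $\mathcal C$ have values in $[1/W,W]$. Suppose that, in every BMDP, $\mathbb E\,u(\sigma,\beta)\ge\kappa>0$ whenever $\sigma,\beta$ are i.i.d. with finite support in $\mathcal C$. Then $\rho(\mathcal C)\le1/\kappa$, and this bound is approached by finite mixtures of Algorithm 1.

*Proof.* Fix $\varepsilon\in(0,1/2)$ and take $\eta=1-\varepsilon$. On $\mathcal C$ we have $V^*\ge V^*(\mathbf1)/W>0$. Choose $T\ge1$ such that $\gamma^T\|R_r\|_\infty/(1-\gamma)\le\varepsilon\inf_{\mathcal C}V^*$. By boundedness, there is a finite set $F\subseteq\mathcal C$ such that every $\beta\in\mathcal C$ has some $\beta'\in F$ with $|\ln(\beta_t/\beta'_t)|\le\varepsilon$ for all $t<T$.

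Consider the zero-sum game with payoff $u$ on $F\times F$. Against any mixed strategy of the column player, the row player obtains at least $\kappa$ by playing the same mixed strategy. By von Neumann's minimax theorem, some distribution $p$ on $F$ satisfies

$$\sum_\sigma p_\sigma\frac{V^*(\sigma)}{d(\sigma,\beta')}\ge\kappa V^*(\beta')\qquad\text{for all }\beta'\in F.$$

Run Algorithm 1 with $\sigma\sim p$. This mixture is admissible. The policy $\pi_\sigma$ earns at least $(1-2\varepsilon)V^*(\sigma)$ before time $T$. Under $\beta$, it is followed through step $T-1$ with probability at least $e^{-\varepsilon}/d(\sigma,\beta')$. The reward is therefore at least $(1-2\varepsilon)e^{-\varepsilon}\kappa V^*(\beta')$.

Finally, a policy that is feasible under $\beta$ becomes feasible under $\beta'$ when it is stopped at $T$ and run with probability $e^{-\varepsilon}$. Hence $V^*(\beta')\ge e^{-\varepsilon}(1-\varepsilon)V^*(\beta)$. Let $\varepsilon\to0$. ∎

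**Corridor models.** A *corridor* consists of finitely many payments, due at given times $t\ge1$, and of a reward received with the last payment. At time 0 the agent enters one corridor or ends the episode. At each later step, it either advances and makes the payment due, or ends the episode for free.

The *load* $L_c(\beta)$ of a corridor $c$ is the sum of its payments, each divided by the value of $\beta$ at its due time. Let $p_c$ be the probability that a real-time policy enters $c$. It does not depend on the schedule. Let $m_c(\beta)$ be the probability that the policy completes $c$. Constraint (2) gives

$$m_c(\beta)\le p_c,\qquad\sum_cp_c\le1,\qquad\sum_cm_c(\beta)L_c(\beta)\le1. \tag{5}$$

**Lemma 2 (Corridors).** Take $n$ corridors of reward 1 and schedules $\beta^1,\dots,\beta^n$. Suppose that $L_j(\beta^j)\le1$, and that $L_i(\beta^j)\ge\ell$ for $i\ne j$. Then $V^*(\beta^j)=1$ for all $j$, and every admissible policy satisfies

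$$\frac1n\sum_jV^\pi(\beta^j)\le\frac1n+\frac1\ell.$$

*Proof.* The clairvoyant agent completes corridor $j$. By (5), $V^\pi(\beta^j)\le p_j+1/\ell$. Average over $j$. ∎

### A.5 Theorems 2 and 3

Write $g=\sqrt{UD}$.

**Upper bounds.** Proposition 2 gives $u(\sigma,\beta)u(\beta,\sigma)\ge1/g^2$. For i.i.d. $\sigma,\beta$, it follows that

$$\mathbb E\,u(\sigma,\beta)=\mathbb E\,\frac{u(\sigma,\beta)+u(\beta,\sigma)}2\ge\mathbb E\sqrt{u(\sigma,\beta)u(\beta,\sigma)}\ge\frac1g.$$

Since $A(\sigma,\beta)/V^*(\beta)\ge\eta\,u(\sigma,\beta)$, this proves the first part of Theorem 2. Lemma 1 gives the upper bound of Theorem 3.

**Lower bounds.** Suppose first that $U\ge D$. For $j=1,\dots,n$, let

$$\beta^j_t=\begin{cases}1&t<j,\\ g&t=j,\\ g/D&j<t<2n+1-j,\\ U&t\ge2n+1-j.\end{cases}$$

All values lie in $[1,U]$, and the only decrease is by a factor $D$. Hence $\beta^j\in\mathcal C(U,D)$.

Corridor $i$ requires $g/2$ at time $i$ and $U/2$ at time $2n+1-i$. Its load under $\beta^j$ is as follows.

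- If $i=j$, it is $1/2+1/2$.
- If $i<j$, the dial is at $1$ and then at $U$, so it is $g/2+1/2$.
- If $i>j$, the dial is at $g/D$ both times, so it is $D/2+UD/(2g)=D/2+g/2$.

Lemma 2 applies with $\ell=(1+g)/2$. Take $\mu$ uniform on these schedules and let $n\to\infty$. This gives both lower bounds.

If $U<D$, build the instance with $U$ and $D$ exchanged. Reverse time on $\{0,\dots,2n+1\}$, divide the schedules and payments by $D$, and keep the schedules constant afterwards. They now start at 1 and lie in $\mathcal C(U,D)$. The loads are unchanged, so Lemma 2 applies again. ∎

### A.6 Theorem 4

**Lower bound.** The claim is trivial if $\chi=1$. Otherwise, take $n=\lceil\sqrt\chi\rceil$ schedules that pairwise cross by a factor $\chi$. For each $j\ne i$, choose a time $t$ with $\beta^i_t\ge\chi\beta^j_t$. Necessarily $t\ge1$. Add to corridor $i$ a payment $\beta^i_t/n$ at that time.

Then $L_i(\beta^i)\le1$ and $L_i(\beta^j)\ge\chi/n$. By Lemma 2, some schedule yields at most $1/n+n/\chi\le3/\sqrt\chi$.

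**Upper bound.** We use the theorem of Motzkin and Straus (1965) in the following form. In a finite graph with independence number $\alpha$, two i.i.d. vertices are equal or adjacent with probability at least $1/\alpha$.

By Proposition 1, the values of $V^*$ on $\mathcal C$ lie within a factor $W^2$ of each other. Split the support of a given finite distribution into $K\le1+2\log_2W$ groups, in each of which the values lie within a factor 2. Join two schedules if they are in the same group and do not cross by a factor $\chi+1$. An independent set has at most $\chi$ members in each group, so $\alpha\le K\chi$.

If $\sigma$ and $\beta$ are equal or adjacent, one of $d(\sigma,\beta)$ and $d(\beta,\sigma)$ is at most $\chi+1$. Then $u(\sigma,\beta)+u(\beta,\sigma)\ge1/(2(\chi+1))$. Consequently,

$$\mathbb E\,u(\sigma,\beta)\ge\frac1{4K\chi(\chi+1)}\ge\frac1{8K\chi^2}.$$

Lemma 1 concludes the proof. ∎

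### A.7 Proposition 3

For $a,b>0$ and $\tau\in\{0,1,\dots,\infty\}$, let $[a,b,\tau]$ be the forecast equal to $a$ before $\tau$ and to $b$ from $\tau$ on.

**Lemma 3 (Few dates).** There is a set $F(a,b)$ of at most $1+|\log_2(a/b)|$ forecasts of the form $[a,b,\cdot]$ with the following property. For every $\tau$, some $\sigma\in F(a,b)$ satisfies

$$\sigma\le[a,b,\tau]\qquad\text{and}\qquad V^*(\sigma)\ge\tfrac12V^*([a,b,\tau]).$$

We fix one such $\sigma$ and call it the *representative* of $\tau$.

*Proof.* The case $a=b$ is trivial. Let $v>0$ be the value of the constant forecast $\min(a,b)$. By Proposition 1, all the values $V^*([a,b,\tau])$ lie between $v$ and $v\max(a/b,b/a)$.

For each integer $0\le i\le|\log_2(a/b)|$, consider the dates whose value is at least $2^iv$. If there are any, put the pointwise smallest of their forecasts in $F(a,b)$. For $a>b$, it corresponds to the earliest such date. For $a<b$, it corresponds to the latest one. That date exists because $V^*([a,b,\tau])\to V^*([a,b,\infty])$, by Proposition 1.

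Given $\tau$, use the largest $i$ with $2^iv\le V^*([a,b,\tau])$. ∎

Let $g=\sqrt{UD}$ and $\beta\in\mathcal C(U,D)$. Any two entries of $\beta$ are within a factor $\max(U,D)$. We construct a two-level forecast $\bar\sigma$ with $\beta\le\bar\sigma\le2g\beta$.

*Case $U\ge D$.* Let $a$ be the power of two with $a\le\inf\beta<2a$. There are at most $2+\log_2D$ possibilities. Let $\tau$ be the first time at which $\beta_t>2ag$. Before $\tau$, the schedule lies in $[a,2ag]$. From $\tau$ on, it lies in $[2ag/D,2aU]$. Take $\bar\sigma=[2ag,2aU,\tau]$.

*Case $U<D$.* Let $a$ be the power of two with $a\le\sup\beta<2a$. There are at most $1+\log_2U$ possibilities. Let $\tau$ be the first time at which $\beta_t<a/g$. Before $\tau$, the schedule lies in $[a/g,2a]$. From $\tau$ on, it lies in $[a/D,aU/g]$. Take $\bar\sigma=[2a,aU/g,\tau]$.

In both cases, the two levels are within a factor $2\max(U,D)$. The sets given by Lemma 3 for all possible $a$ therefore have total size $N\le(2+\log_2U)(2+\log_2D)$. One of their members satisfies $\sigma\le\bar\sigma\le2g\beta$ and $V^*(\sigma)\ge V^*(\beta)/2$. It is drawn with probability $1/N$, and then earns at least $\eta V^*(\beta)/(4g)$ by Proposition 2. ∎

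### A.8 Proposition 4

Under a fixed schedule, the elimination times are deterministic. Given that $i$ is selected, the left side of (2) is at most $\lambda_i(\beta)\sum_tx_t^{\sigma^i}/\sigma^i_t\le\lambda_i(\beta)$. Averaging gives at most $\sum_i\lambda_i(\beta)/Z\le1$. A forecast that is never eliminated is followed to the end with probability $1/Z$. ∎

### A.9 Theorem 5

Write $\Lambda=\ln W$, which we take large.

**Upper bound.** Use the forecasts of $F(1,b)$ for all levels $b=\Lambda^j$ with $|j|\le\lceil\Lambda/\ln\Lambda\rceil$. Their number is $N=O(\Lambda^2/\ln\Lambda)$. The elimination rules are as follows.

- While the dial has not moved, eliminate a forecast as soon as it exceeds 1.
- When the dial first moves, at time $\tau$, let $b$ be the smallest level with $b\ge\beta_\tau$. Keep only the representative of $\tau$ in $F(1,b)$.
- If the dial moves again or leaves $[1/W,W]$, eliminate everything.

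The representative is at most $[1,b,\tau]$. It has therefore survived until $\tau$, and its leverage is at most $\Lambda$. All other leverages are at most 1, so we may take $Z=N+\Lambda$.

Under a schedule of the family with one change, the representative is never eliminated. Its value is at least $V^*(\beta)/2$, because $\beta\le[1,b,\tau]$. If the dial never moves, the constant forecast $\mathbf 1$ survives. Proposition 4 gives the ratio $2Z/\eta=O(\Lambda^2/\ln\Lambda)$.

**Lower bound.** Let $I=\lfloor\Lambda/4\rfloor$ and $J=\lfloor\Lambda/(6\ln\Lambda)\rfloor$. Set $b_j=\sqrt W\Lambda^{3j}$, which is at most $W$ for $j\le J$. For $1\le i\le I$ and $1\le j\le J$:

- corridor $(i,j)$ requires $b_j$ at time $i$ and pays $2^{j-i}$;
- schedule $(i,j)$ jumps from 1 to $b_j$ at time $i$.

The clairvoyant value of schedule $(i,j)$ is at least $2^{j-i}$. We bound the reward of an admissible policy under this schedule, divided by $2^{j-i}$. We apply (5) to three kinds of corridors $(i',j')$.

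1. Those with $i'<i$ have load at least $\sqrt W$. Together they contribute at most $2^{I+J}/\sqrt W\le(2/e)^{\Lambda/2}$.
2. Those with $i'\ge i$ and $j'>j$ have load $\Lambda^{3(j'-j)}$ and relative reward at most $2^{j'-j}$. Together they contribute at most $2/\Lambda^3$.
3. Those with $i'\ge i$ and $j'\le j$ contribute at most $\sum p_{i'j'}2^{-(i'-i)-(j-j')}$.

Summed over all $(i,j)$, the third contribution is at most $4\sum p_{i'j'}\le4$. For some schedule it is therefore at most $4/(IJ)$. Under that schedule, the total is $O(\ln\Lambda/\Lambda^2)$. ∎

### A.10 Theorem 6

Write $\Lambda=\ln W$ and $h=\ln H$. Only the times $t<H$ matter.

**Upper bound.** Let $k=\lceil\sqrt{2\Lambda/h}\rceil$. Cut a schedule into segments as follows. Set $\tau_0=0$. Let $\tau_{j+1}$ be the first time $t\in(\tau_j,H)$ at which

$$\max_{[\tau_j,t]}\beta>H^j\min_{[\tau_j,t]}\beta,$$

and let $\tau_{j+1}=H$ if there is none. Whether $\tau_j\le t$ is known at time $t<H$.

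If $\tau_{k+1}<H$, the log-variation exceeds $\sum_{j=0}^kjh\ge\Lambda$. The schedules of our family are thus covered by the segments $[\tau_j,\tau_{j+1})$ for $0\le j\le k$.

Index the forecasts by dates $t_1,\dots,t_k\in\{1,\dots,H\}$ and by levels $z_0,\dots,z_k$. Each level is one of the $G=2\lceil\Lambda\rceil+1$ numbers $e^i$ with $|i|\le\lceil\Lambda\rceil$. The forecast is $\sigma_t=z_{n(t)}$, where $n(t)=\#\{j:t_j\le t\}$. Eliminate it at time $t$ if

$$\{j:t_j\le t\}\ne\{1\le j\le k:\tau_j\le t\}\qquad\text{or}\qquad\sigma_t>eH^{n(t)}\beta_t.$$

Suppose that the largest value of $n(t)$ before elimination is $j$. Then the leverage is at most $eH^j$, and the first $j$ dates equal $\tau_1,\dots,\tau_j$. There are at most $G^{k+1}H^{k-j}$ such indices. We may therefore take

$$Z=e(k+1)G^{k+1}H^k.$$

For a schedule of the family, choose $t_j=\tau_j$. On each nonempty segment, let $z_j$ be the maximum of $\beta$, rounded up to a power of $e$. This forecast dominates $\beta$ and is never eliminated. By Proposition 4, the price is at most $Z$, and

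$$\ln Z=kh+O(k\ln\Lambda)=(1+o(1))\sqrt{2\Lambda h}.$$

Our policy satisfies (2), and hence every rule allowed in the statement. A clairvoyant policy with $x_t\le\beta_t$ for all $t$ earns at most $V^*(H\beta)\le HV^*(\beta)$. This adds only $h=o(\sqrt{\Lambda h})$ to the logarithm of the ratio.

**Lower bound.** We require (2) of the clairvoyant agent, and only $x_t\le\beta_t$ of the real-time policy. This covers all the rules at once.

Let $m$ be the largest integer with $2m^2+m^3(m+1)/2\le\Lambda/h$, and set $k=m^2$. Then $m\to\infty$, $k=(1-o(1))\sqrt{2\Lambda/h}$ and $k=H^{o(1)}$.

Take $k$ consecutive windows of $n=\lfloor(H-1)/k\rfloor$ steps in $\{1,\dots,H-1\}$. Arrange them in $m$ consecutive groups of $m$ windows. Let $E\subseteq\{1,\dots,n\}^m$ be a largest set of vectors with the same sum of coordinates. Its size $M$ satisfies $n^{m-1}/m\le M\le H^m$.

Each $\alpha=(\alpha_1,\dots,\alpha_m)\in E^m$ defines a nondecreasing schedule with one raise per window. In group $l$, the raises occur at the offsets listed in $\alpha_l$, and each multiplies the dial by $F_l=HkM^l$. The log-variation is

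$$m\sum_{l=1}^m\ln F_l\le h\big(2m^2+m^3(m+1)/2\big)\le\Lambda.$$

Corridor $\alpha$ has reward 1. At each raise of schedule $\alpha$, it requires $1/k$ times the level just reached. Its load under its own schedule is 1, so the clairvoyant value is 1.

Draw $\alpha$ uniformly. The real-time policy enters corridor $\alpha$ with probability at most $M^{-m}$. Suppose instead that it completes another corridor $\alpha'$, and let $l$ be the last group with $\alpha'_l\ne\alpha_l$. These two vectors have the same sum, so some offset of $\alpha'_l$ is smaller than the corresponding offset of $\alpha_l$. The policy has then made an *early* payment in group $l$, equal to $F_l/k$ times the current dial.

Since $x_t\le\beta_t$, an early payment at a given time in group $l$ has probability at most $k/F_l$. The probability of some early payment in group $l$ is thus at most $Hk/F_l=M^{-l}$.

This event and the choice of $\alpha'$ depend only on $\alpha_1,\dots,\alpha_l$ and on the policy's own randomness. Given these, $\alpha$ agrees with $\alpha'$ in all later groups with probability $M^{-(m-l)}$. Each $l$ therefore contributes at most $M^{-m}$, and the average reward is at most $(m+1)M^{-m}$. It follows that

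$$\ln\rho(H,W)\ge m(m-1)\ln n-m\ln m-\ln(m+1)=(1-o(1))\,kh=(1-o(1))\sqrt{2\Lambda h}.\qquad∎$$
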